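# Model-based Reinforcement Learning for Confounded POMDPs without Learning the Behavior Policy: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In an unconfounded decision process, a class of models containing the truth is enough for offline reinforcement learning (RL) under coverage, because the behavior policy cancels from the likelihood. For confounded partially observable Markov decision processes (POMDPs), the model-based method of Hong, Qi and Xu also needs a consistent first-stage estimate of distributions that depend on the behavior policy. We ask whether this stage is necessary and find an exact threshold. Let $\sigma$ be the smallest entrywise relative perturbation that makes the hidden transition matrix rank deficient. If the dependence of the behavior policy on the hidden state is known up to a relative error $\eta<\sigma$, then, with revealing observations, the optimal history-dependent policy is learnable at rate $N^{-1/2}$. No first stage is needed, no bias remains, and the bound is polynomial in the horizon. Conversely, near every positive full-rank transition matrix with $\eta>\sigma$, there are two environments for which no sample size suffices, although policy values are identified and all policies are covered. We also show that the first-stage conditions cannot be removed from the assumptions of Hong, Qi and Xu, whatever algorithm is used.

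## 1. Introduction

Offline RL learns a policy from trajectories recorded under another policy. One attraction of the model-based approach is that this behavior policy never has to be described. In a Markov decision process (MDP), a finite class $\mathcal M$ containing the true environment gives suboptimality of order $\sqrt{\log|\mathcal M|/N}$ under partial coverage (Uehara & Sun, 2021). Zhang & Jiang (2025) prove a similar result for evaluation in unconfounded revealing POMDPs. This property matters when the data come from human decisions, which may be much harder to model than the system being controlled.

When the behavior policy sees a hidden state, it no longer cancels from the likelihood. Proxy variables restore identification (Tennenholtz et al., 2020; Bennett & Kallus, 2021), but the finite-sample guarantees known to us all restrict some object that depends on the behavior policy. Model-free methods assume that a second function class contains a weight bridge or the projected residuals (Shi et al., 2022; Miao et al., 2022; Lu et al., 2022). Kuang et al. (2025) work in the tabular case. Hong, Qi & Xu (2024), cited below as HQX, introduced reward-emission and dynamic-emission bridge functions, which depend on the environment alone. Their estimator nevertheless begins by learning conditional densities and mean embeddings under the behavior policy, as does its cross-fitted version (Venkatesh & Malikopoulos, 2026).

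The fact that the bridges of HQX are free of the behavior policy suggests a question. *How much must be known about that policy in order to learn them?* We show that a description of constant accuracy is enough, and we determine the constant.

There are three technical difficulties. (1) A wrong bridge is detected by multiplying its residual by an instrument of the right sign, and the behavior policy can reverse that sign differently at every covariate value. (2) The best instrument is a function of the previous state, which is partly hidden. (3) A lower bound must defeat every algorithm while each individual behavior policy leaves the problem identified and well conditioned.

Our contributions are as follows. First, we construct instruments from the candidate environments themselves. They are switched off wherever a relative error of size $\eta$ could reverse their sign. The resulting algorithm competes with all covered history-dependent policies at rate $N^{-1/2}$ (Theorem 4.2). Under bounded confounding below the threshold, it needs no function class for the behavior policy. Under stronger confounding, it needs only a cover at one fixed scale, so the rate remains $N^{-1/2}$ for behavior policies of arbitrarily low smoothness (Corollary 4.3).

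Second, we prove that the threshold is exact for every positive full-rank hidden transition matrix (Theorem 4.5). For the symmetric binary matrix, we also determine how it moves with the overlap at the preceding step (Proposition 4.6).

Finally, we show that the identification, realizability, boundedness and coverage assumptions of HQX do not by themselves permit learning (Proposition 4.7).

## 2. Preliminaries

We consider episodes of length $T$. The state is $S_t=(Z_t,U_t)$. The visible part $Z_t$ lies in a standard Borel space, and the hidden part $U_t$ lies in a finite set $\mathcal U$ of any size. The observation is $O_t=(Z_t,W_t)$, where the proxy $W_t$ is drawn from an emission kernel $E_t(\cdot\mid S_t)$ on a standard Borel space. An action $A_t$ is chosen from a finite set $\mathcal A$. The pair $(R_t,S_{t+1})$, with $R_t\in[-1,1]$, is then drawn given $(S_t,A_t)$. Every draw uses fresh randomness, and all spaces may depend on $t$. A baseline covariate $O_0$ is treated as a visible state $S_0=Z_0$, with $U_0$ and $A_0$ constant.

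A policy $\pi$ draws $A_t$ given $O_t$ and $H_{t-1}=(O_1,A_1,\dots,O_{t-1},A_{t-1})$. Its expected total reward in an environment $M$ is $\mathcal V^M(\pi)$. The data are $N$ independent copies of $(O_0,(O_t,A_t,R_t)_{t\le T})$, generated in the true environment $M^*$ by an unknown behavior policy $\pi^b_t(a\mid S_t)$. The learner has a finite class $\mathcal M$ of environments.

Two features of an environment will be used repeatedly.

- $G_t(y\mid s,a)$ is the law of $Y_t=(R_t,O_{t+1})$ given $(S_t,A_t)$, where $Y_T=R_T$.
- $P_t(u\mid x)$, the *hidden kernel*, is the law of $U_t$ given $X_t=(S_{t-1},A_{t-1},Z_t)$.

Neither depends on the policy. For $g\in\mathbb R^{\mathcal U}$ we write $P_tg(x)=\sum_uP_t(u\mid x)g(u)$.

**Notations.** A superscript names the environment and is omitted for $M^*$. We write $\mathbb E$ for the offline expectation, $\widehat{\mathbb E}$ for the sample mean, and $\mathbb E^\pi$ for the expectation under $\pi$. Set $\mathrm{SubOpt}(\pi)=\sup_{\pi'}\mathcal V(\pi')-\mathcal V(\pi)$. The kernels $G_t^M$ and $E_t^M$ are identified with their densities with respect to their sums over $M\in\mathcal M$ and $u\in\mathcal U$. An unadorned $\int$ integrates over $(y,w)$ against the product of these two measures, which depends only on $(t,z,a)$.

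## 3. Methods

Section 3.1 defines the residual of a candidate bridge. Section 3.2 constructs an instrument that detects it, and Section 3.3 turns these tests into a policy.

### 3.1. Bridge Functions and Their Residuals

**Assumption 3.1 (Revealing observations).** There is $\Lambda\ge1$ such that every $M\in\mathcal M$ has functions $\Phi^M_t(u\mid o)$ with $\sum_u|\Phi^M_t(u\mid o)|\le\Lambda$ and
$$\mathbb E^M[\Phi_t^M(u\mid O_t)\mid S_t=(z,u')]=\mathbf 1\{u=u'\}\quad\text{for all }t,z,u,u'.$$

This is a quantitative form of the usual rank condition on the emission (Liu et al., 2022; Chen et al., 2022). We set $\Phi_0^M=1$. For $\tilde o=(z,\tilde w)$, define
$$b_t^M(a,\tilde o,y,w)=\sum_u\Phi^M_t(u\mid\tilde o)\,G_t^M(y\mid z,u,a)\,E_t^M(w\mid z,u).\tag{1}$$
Then $\int|b_t^M|\le\Lambda$. Integrating out the next observation gives the reward-emission bridge of HQX, and integrating out the reward gives their dynamic-emission bridge. The visible coordinate $z$ is simply copied.

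The residual of the bridge of $M'$ in the environment $M$ is
$$\rho_t^{M,M'}(s,a,y,w)=\mathbb E^M[b_t^{M'}(a,O_t,y,w)\mid S_t=s]-G_t^M(y\mid s,a)E_t^M(w\mid s).\tag{2}$$
It can be computed from $M$ and $M'$, and $\rho_t^{M,M}=0$. We measure the error of a candidate by
$$\mathcal E_t(M')=\mathbb E\int\big|\rho_t^{M^*,M'}(S_t,A_t,y,w)\big|.$$

### 3.2. Instruments without a First Stage

**Assumption 3.2 (Coarse description of the behavior policy).** The learner has a number $\eta\in[0,1)$ and a finite set $\mathcal L$ of positive functions. For each $t$ there are $\ell_t\in\mathcal L$ and unknown functions $c_t\ge0$ and $v_t$ such that
$$\pi_t^b(a\mid z,u)=c_t(z,a)\,\ell_t(z,u,a)\,\big(1+v_t(z,u,a)\big),\qquad |v_t|\le\eta.$$

The functions $c_t$ and $v_t$ need only be measurable. The main case is $\mathcal L=\{1\}$, where the assumption reads
$$\pi^b_t(a\mid z,u)\le\Gamma\,\pi^b_t(a\mid z,u')\quad\text{for all }a,z,u,u',\qquad\Gamma=\frac{1+\eta}{1-\eta}.\tag{3}$$
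Conditions of this kind are standard in sensitivity analysis, where they give value intervals of nonvanishing width (Kallus & Zhou, 2020; Namkoong et al., 2020). Here they will give consistency.

**Definition 3.3 (Completeness margin).** Let $\kappa_t(\eta)$ be the largest $\kappa\in[0,1]$ such that, for almost every $z$ and all $g\in\mathbb R^{\mathcal U}$,
$$\mathbb E\Big[\big(|P_tg(X_t)|-\eta\,P_t|g|(X_t)\big)_+\,\Big|\,Z_t=z\Big]\ge\kappa\,\mathbb E\big[|g(U_t)|\,\big|\,Z_t=z\big].$$

At $\eta=0$ this is a quantitative completeness condition, and always $\kappa_t(\eta)\ge\kappa_t(0)-\eta$. The margin need not shrink as $|\mathcal U|$ grows (Lemma A.1).

Fix $M,M'\in\mathcal M$ and $\ell\in\mathcal L$. Given $(x,a,y,w)$, let $z$ be the last coordinate of $x$ and put $g(u)=\ell(z,u,a)\,\rho_t^{M,M'}(z,u,a,y,w)$. Our instrument is
$$\psi(x,a,y,w)=\operatorname{sgn}\big(P^M_tg(x)\big)\,\mathbf 1\big\{|P_t^Mg(x)|>\eta\,P_t^M|g|(x)\big\}.\tag{4}$$
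It depends on the hidden $U_{t-1}$, which we remove using the previous proxy. With $X_t^u=(Z_{t-1},u,A_{t-1},Z_t)$, define the observable statistic
$$\xi_t^{M,M',\ell}=\sum_u\Phi_{t-1}^M(u\mid O_{t-1})\Big[\int\psi(X_t^u,A_t,y,w)\,b_t^{M'}(A_t,O_t,y,w)-\psi(X_t^u,A_t,Y_t,W_t)\Big].\tag{5}$$
Thus $M'$ supplies the bridge under test, and $M$ supplies the instrument.

**Theorem 3.4 (Validity and power).** *Let $M^*\in\mathcal M$ and let Assumption 3.1 hold. Then $|\xi_t^{M,M',\ell}|\le2\Lambda^2$, and the following statements hold.*

*(a) For every behavior policy and all $M,\ell,t$, we have $\mathbb E\,\xi_t^{M,M^*,\ell}=0$.*

*(b) Under Assumption 3.2, for all $M',t$, we have $\mathbb E\,\xi_t^{M^*,M',\ell_t}\ge\frac12\kappa_t(\eta)\,\mathcal E_t(M')$.*

The proof is in Appendix B. By (a), a wrong choice of $\eta$ or $\mathcal L$ can cost power, but it never biases a test against the truth.

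### 3.3. Pessimistic Policy Selection

**Algorithm 1. Model-based policy learning without a first stage**

**Input:** the data, $\mathcal M$, $\mathcal L$, $\eta$, and $\delta\in(0,1)$.

1. Set $\iota=\log(2T|\mathcal M||\mathcal L|/\delta)$ and $\beta=2\Lambda^2\sqrt{2\iota/N}$.
2. Form $\mathrm{conf}=\{M'\in\mathcal M:\ \widehat{\mathbb E}\,\xi_t^{M,M',\ell}\le\beta\text{ for all }M,\ell,t\}$.
3. Return a policy $\widehat\pi$ maximizing $\min_{M'\in\mathrm{conf}}\mathcal V^{M'}(\pi)$ over all policies, to within $1/(2N)$. If $\mathrm{conf}$ is empty, return any policy.

*Remark 3.5.* Step 3 is the pessimism principle of Uehara & Sun (2021) and HQX. Pairwise sign tests between models are the Scheffé method (Devroye & Lugosi, 2001), used in RL by Sun et al. (2019). The new ingredient is the construction (4)–(5), which has power against a whole neighborhood of behavior policies at once.

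## 4. Theoretical Results

Let $\bar\pi_t(a\mid z,h)=\operatorname{ess\,sup}_w\pi_t(a\mid z,w,h)$. The concentrability coefficient $C_t^\pi$ is the smallest constant such that, for all $\phi\ge0$,
$$\mathbb E^\pi\sum_a\bar\pi_t(a\mid Z_t,H_{t-1})\,\phi(S_t,a)\le C_t^\pi\,\mathbb E\,\phi(S_t,A_t).\tag{6}$$
It compares distributions of a single state-action pair. In an MDP it is the usual single-policy coefficient.

**Assumption 4.1.** (a) (Realizability.) $M^*\in\mathcal M$. (b) (Initial law.) All members of $\mathcal M$ give $O_1$ the same law. (c) (Positive margin.) $\kappa_t(\eta)>0$ for every $t$.

Part (b) corresponds to the known initial observation law in HQX.

**Theorem 4.2.** *Under Assumptions 3.1, 3.2 and 4.1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies, for every history-dependent policy $\pi$,*
$$\mathcal V(\pi)-\mathcal V(\widehat\pi)\le12\Lambda^3\sum_{t=1}^T(T-t+1)\frac{C_t^\pi}{\kappa_t(\eta)}\sqrt{\frac{\log(2T|\mathcal M||\mathcal L|/\delta)}{N}}.$$

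The error $\eta$ affects only the constant. No cardinality of a state space, observation space or policy class appears. The next corollary allows confounding of any bounded strength.

**Corollary 4.3.** *Let Assumptions 3.1 and 4.1(a,b) hold, with $Z_t\in[0,1]^d$ and $\kappa_t(0)\ge\kappa_0>0$. Fix $u_0\in\mathcal U$. Suppose that $\log\{\pi_t^b(a\mid z,u)/\pi_t^b(a\mid z,u_0)\}$ is bounded by $L$ in absolute value and is $\alpha$-Hölder in $z$, with constant $L$ for the supremum norm. Then Theorem 4.2 applies with $\eta=\kappa_0/2$, $\kappa_t(\eta)\ge\kappa_0/2$, and a set $\mathcal L$, independent of $N$, with*
$$\log|\mathcal L|\le|\mathcal U||\mathcal A|\big\lceil(4L/\kappa_0)^{1/\alpha}\big\rceil^d\log(4L/\kappa_0+3).$$
*In particular, the rate is $N^{-1/2}$ for every $\alpha\in(0,1]$ and every $d$.*

*Remark 4.4.* The bound of HQX requires first-stage errors that vanish at prescribed rates. The minimax methods cited in Section 1 pay for their second function class at the final accuracy. Theorem 4.2 pays for the behavior policy at one fixed accuracy, and pays nothing when (3) holds with a positive margin. It also avoids the density ratio of entire histories in the coefficient of HQX, which can grow exponentially in $t$. In exchange, we assume revealing observations, a quantitative margin, and a class of environments rather than a class of bridges.

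We next show that the requirement on $\eta$ cannot be improved. For an $n\times k$ stochastic matrix $P$ with positive entries, define
$$\sigma(P)=\min_{g\ne0}\ \max_x\ \frac{|(Pg)_x|}{(P|g|)_x}.\tag{7}$$
By the criterion of Oettli & Prager (1964), this is the least $s$ for which some matrix $\widetilde P$ with $|\widetilde P_{xu}-P_{xu}|\le sP_{xu}$ has rank below $k$. It is known as the componentwise distance to singularity (Rump, 1999). We use only formula (7).

Consider the following two-step problems with parameters $(P,\varepsilon,m,\eta)$.

- The covariate $Z_0=Z_1=Z_2$ is uniform on $[0,1]$, and $U_1,W_1$ are constant.
- The class $\mathcal M$ has two members and satisfies Assumption 3.1 with $\Lambda=4$.
- In each member, the law of $U_2\in\{1,\dots,k\}$ given the covariate and $A_1=x\in\{1,\dots,n\}$ is entrywise within $\varepsilon$ of row $x$ of $P$.
- The behavior policy satisfies $\pi_1^b\ge m$ and (3), and is otherwise arbitrary.

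Let $\mathfrak R_N=\sup_{\mathcal M}\inf_{\widehat\pi}\sup_{M^*\in\mathcal M,\,\pi^b}\mathbb E\,\mathrm{SubOpt}(\widehat\pi)$, where the infimum is over all algorithms.

**Theorem 4.5 (Exact threshold).** *Let $P$ have positive entries and rank $k\ge2$, and let $\eta\in[0,1)$.*

*(a) If $\eta<\sigma(P)$, there is $\varepsilon>0$ such that $\mathfrak R_N=O(\sqrt{\log N/N})$ for every $m\in(0,1/n]$.*

*(b) If $\eta>\sigma(P)$, then for every $\varepsilon>0$ there are $m,\Delta>0$ such that $\mathfrak R_N\ge\Delta/4$ for all $N$.*

*In (b), one pair of environments serves for all $N$. Each has a sequence of behavior policies along which $\kappa_t(0)$ and $1/\sup_\pi C_t^\pi$ are bounded away from zero. The lower bound holds even if the behavior policy is known to be among the first $K$ in its sequence, provided $K\ge4n^N$.*

For fixed $K$, apply Theorem 4.2 with $\eta=0$ and with $\mathcal L$ listing these policies. It shows that $O(\log K)$ episodes suffice for any fixed accuracy. The sample complexity of these instances is therefore $\Theta(\log K)$, whereas below the threshold it does not depend on $K$.

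For $k=2$, taking $g=(-1,c)$ with $c>0$ makes the ratio in (7) equal to $\tanh\big(\frac12|\log(cP_{x2}/P_{x1})|\big)$. Hence $\sigma(P)=\tanh(\frac14\log\mathrm{OR})$, where $\mathrm{OR}$ is the largest odds ratio between two rows. The condition $\eta<\sigma(P)$ becomes
$$\Gamma^2<\mathrm{OR}.$$

Part (b) may choose $m$ small. In the symmetric binary case, we can locate the threshold for every $m$.

**Proposition 4.6.** *Let $P_{xu}=(1+\theta xu)/2$ for $x,u\in\{\pm1\}$, with $\theta\in(0,1)$, and fix $m\in(0,1/2]$. If $(1-2m)\eta<\theta$, then $\mathfrak R_N=O(\sqrt{\log N/N})$ for some $\varepsilon>0$. If $(1-2m)\eta>\theta$, then $\inf_N\mathfrak R_N>0$ for every $\varepsilon>0$.*

The obstruction is thus a product of two uncertainties. One concerns a step that is not confounded at all. If that step is uniformly randomized, every $\eta<1$ is harmless.

Our last result concerns the assumptions of HQX themselves. For $T=1$, their coverage condition asks for a square-integrable weight bridge $\omega$ with
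$$\mathbb E[\omega(A_1,O_0,o)\mid S_1,A_1]=\pi^*(A_1\mid o)/\pi^b(A_1\mid S_1),$$
where $\pi^*$ is optimal. Their completeness condition asks that $\mathbb E[g(S_1,A_1)\mid A_1,O_0]=0$ imply $g=0$ almost surely.

**Proposition 4.7.** *For every $N$ there are two environments with $T=1$, binary $O_1$ and three actions, each with a finite family of behavior policies, that have the following properties. In every instance, $O_0\perp(O_1,R_1)\mid(S_1,A_1)$ and completeness holds. There is a reward-emission bridge bounded by $2$ and a weight bridge bounded by $8$. Nevertheless, every algorithm using $N$ episodes has expected suboptimality at least $1/400$ on some instance.*

*Remark 4.8.* Randomizing a nuisance function over a continuous covariate is the device of Robins & Ritov (1997). The similarity transformation in Appendix D uses the eigenvalue structure of proxy models described by Kuroki & Pearl (2014). The lower bound of Foster et al. (2022) concerns realizability of value functions. Those of Jajoo (2026) and Luo et al. (2026) concern history-dependent logging over long horizons. Here the environment is known up to one bit, the behavior policy is Markov, and $T\le2$.

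## 5. Discussion

Learning the bridges does not require a consistent first stage. It requires knowing the behavior policy's dependence on the hidden state well enough that the remaining error cannot make the hidden kernel singular. Identification holds on both sides of this threshold, so it does not decide whether uniform learning is possible.

Several questions remain. We do not settle the boundary case $\eta=\sigma(P)$, and we determine the threshold at fixed overlap only for symmetric binary kernels. The powers of $\Lambda$ and $T$ in Theorem 4.2 are not claimed to be optimal. Algorithm 1 enumerates pairs of models and solves a robust planning problem, so its guarantee is statistical. Finally, we do not know whether the same threshold holds when bridges exist but the observations are not revealing.

## A. Auxiliary Lemmas

**Lemma A.1 (Bounds on the margin).**

*(a) $\kappa_t(\eta)\ge\kappa_t(0)-\eta$. If $U_t$ is constant, then $\kappa_t(\eta)=1-\eta$.*

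*(b) Suppose that, given $Z_t=z$, the variable $X_t$ takes finitely many values, each with probability at least $m$. Suppose that the corresponding rows of $P_t$ form a matrix with entries at least $p_0>0$ and with $\sigma\ge\sigma_0>\eta$. If this holds for almost every $z$, then $\kappa_t(\eta)\ge mp_0(\sigma_0-\eta)$.*

*(c) If $U_{t-1}$ and $U_t$ have the same law given $Z_t$, and $P_t(U_{t-1}\mid X_t)\ge\theta$ almost surely, then $\kappa_t(\eta)\ge2\theta-1-\eta$.*

*Proof.* For (a), drop the positive part and use $\mathbb E[P_t|g|(X_t)\mid Z_t]=\mathbb E[|g(U_t)|\mid Z_t]$. If $U_t$ is constant, then $|P_tg|=P_t|g|$.

For (b), some row $x$ satisfies
$$|P_tg(x)|-\eta P_t|g|(x)\ge(\sigma_0-\eta)P_t|g|(x)\ge(\sigma_0-\eta)p_0\|g\|_\infty,$$
and that row has probability at least $m$.

For (c), the triangle inequality gives $|P_tg(X_t)|\ge2\theta|g(U_{t-1})|-P_t|g|(X_t)$. Take conditional expectations and apply (a). ∎

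For $z\in[0,1]$, let $J_i(z)\in\{1,\dots,n\}$ be one plus its $i$th digit in base $n$. These variables are independent and uniform when $z$ is uniform.

**Lemma A.2 (Mixing over behavior policies).** *Let $p_1,\dots,p_n$ be laws on a finite set, with average $\bar p$. Under $\mathbb Q_i$, draw $z$ uniformly and then draw $v$ from $p_{J_i(z)}$. Let $\bar{\mathbb Q}=\mathrm{Unif}[0,1]\otimes\bar p$. Then*
$$\mathrm{TV}\Big(\frac1K\sum_{i=1}^K\mathbb Q_i^{\otimes N},\ \bar{\mathbb Q}^{\otimes N}\Big)\le\frac12\sqrt{n^N/K}.$$

*Proof.* The density of $\mathbb Q_i$ with respect to $\bar{\mathbb Q}$ is $f_i(z,v)=p_{J_i(z)}(v)/\bar p(v)\le n$. For fixed $v$, the $f_i$ are independent functions of $z$ with mean one. Hence, under $\bar{\mathbb Q}$, the product $f_if_{i'}$ has mean one for $i\ne i'$, and $f_i^2$ has mean at most $n$. The $\chi^2$ divergence of the mixture is therefore at most $(n^N-1)/K$. Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

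**Lemma A.3 (Two-point bound).** *Suppose that every policy has suboptimalities in $M$ and $M'$ summing to at least $\Delta$. Let $\mathbb Q$ and $\mathbb Q'$ be mixtures, over behavior policies, of the data laws in $M$ and $M'$. Then every algorithm has expected suboptimality at least $\frac\Delta2(1-\mathrm{TV}(\mathbb Q,\mathbb Q'))$ on some component.*

*Proof.* Suboptimality is nonnegative, so the two average risks sum to at least $\Delta\int\min(d\mathbb Q,d\mathbb Q')$. ∎

## B. Proof of Theorem 3.4

Since $|\psi|\le1$, the bracket in (5) is at most $\Lambda+1$ in absolute value. Thus $|\xi|\le\Lambda(\Lambda+1)\le2\Lambda^2$.

Let $\mathcal F_t$ be generated by $S_{0:t}$, $A_{1:t}$ and $W_{1:t-1}$. The behavior policy does not see the proxies. Given $\mathcal F_t$, the variables $W_t$ and $Y_t$ are therefore independent, with laws $E_t(\cdot\mid S_t)$ and $G_t(\cdot\mid S_t,A_t)$. By (2),
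$$\mathbb E[\xi_t^{M,M',\ell}\mid\mathcal F_t]=\sum_u\Phi^M_{t-1}(u\mid O_{t-1})\int\psi(X_t^u,A_t,y,w)\,\rho_t^{M^*,M'}(S_t,A_t,y,w).\tag{8}$$
If $M'=M^*$, the residual vanishes. This proves (a).

Now take $M=M^*$ and $\ell=\ell_t$, and write $\rho=\rho_t^{M^*,M'}$. Given $S_{t-1}$, the proxy $W_{t-1}$ is independent of $(A_{t-1},S_t,A_t)$. Averaging over it replaces $\Phi_{t-1}(u\mid O_{t-1})$ in (8) by $\mathbf 1\{u=U_{t-1}\}$. Averaging next over $A_t$ and $U_t$ gives
$$\mathbb E\,\xi_t^{M^*,M',\ell_t}=\sum_a\mathbb E\int\psi(X_t,a,y,w)\sum_uP_t(u\mid X_t)\,\pi^b_t(a\mid Z_t,u)\,\rho(Z_t,u,a,y,w).\tag{9}$$

Fix $(z,a,y,w)$ and let $g=\ell_t\rho$ as in (4). Then $\pi_t^b\rho=c_t(1+v_t)g$, and $|P_t(v_tg)|\le\eta P_t|g|$. The integrand of (9) is consequently
$$c_t\,\psi\cdot\big(P_tg+P_t(v_tg)\big)\ \ge\ c_t\big(|P_tg|-\eta P_t|g|\big)_+ .$$
Given $Z_t=z$, the number $c_t$, the vector $g$ and the measure on $(y,w)$ are all fixed. By Definition 3.3, the conditional expectation of the integrand is at least
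$$\kappa_t(\eta)\,c_t\,\mathbb E\big[|g(U_t)|\mid Z_t=z\big]\ \ge\ \frac{\kappa_t(\eta)}{2}\,\mathbb E\big[\pi_t^b(a\mid S_t)\,|\rho(S_t,a,y,w)|\mid Z_t=z\big],\tag{10}$$
because $\pi^b_t\le2c_t\ell_t$. Integrating over $(y,w)$ and $z$, and summing over $a$, proves (b). ∎

## C. Proofs of Theorem 4.2 and Corollary 4.3

The following lemma plays the role of the error decomposition of HQX.

**Lemma C.1.** *Under Assumptions 3.1 and 4.1(a,b), every $M'\in\mathcal M$ and every policy $\pi$ with finite coefficients $C_t^\pi$ satisfy*
$$|\mathcal V^{M'}(\pi)-\mathcal V(\pi)|\le\Lambda\sum_{t=1}^T(T-t+1)\,C_t^\pi\,\mathcal E_t(M').$$

*Proof.* Let $V'_t(s,h)$ be the remaining reward of $\pi$ in $M'$ from $S_t=s$ and $H_{t-1}=h$. For $o=(z,w)$, put
$$\widetilde V_t(o,h)=\sum_u\Phi_t^{M'}(u\mid o)V_t'(z,u,h),\qquad\widetilde V_{T+1}=0.$$
Then $|\widetilde V_t|\le\Lambda(T-t+1)$ and $\mathbb E^{M'}[\widetilde V_t(O_t,h)\mid S_t]=V'_t(S_t,h)$. For $y=(r,o')$, define
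$$F_t(h,z,a,y,w)=\pi_t(a\mid z,w,h)\big[r+\widetilde V_{t+1}\big(o',(h,(z,w),a)\big)\big].$$
We have $|F_t|\le\Lambda(T-t+1)\,\bar\pi_t(a\mid z,h)$ almost everywhere.

The Bellman equation in $M'$ is $V_t'=\sum_a\int F_t\,G_t^{M'}E_t^{M'}$. By (1), it follows that $\widetilde V_t=\sum_a\int F_t\,b_t^{M'}$. In the true environment,
$$\mathbb E^\pi[R_t+\widetilde V_{t+1}(O_{t+1},H_t)\mid S_t,H_{t-1}]=\sum_a\int F_t\,G_tE_t.$$
Subtracting and using (2), we obtain
$$\mathbb E^\pi\big[\widetilde V_t(O_t,H_{t-1})-R_t-\widetilde V_{t+1}(O_{t+1},H_t)\big]=\mathbb E^\pi\sum_a\int F_t\,\rho_t^{M^*,M'}(S_t,a,y,w).$$
Apply (6) with $\phi(s,a)=\int|\rho_t^{M^*,M'}(s,a,y,w)|$. The right side is at most $\Lambda(T-t+1)C_t^\pi\mathcal E_t(M')$ in absolute value.

The left sides sum over $t$ to $\mathbb E\widetilde V_1(O_1)-\mathcal V(\pi)$. By Assumption 4.1(b), $\mathbb E\widetilde V_1(O_1)=\mathcal V^{M'}(\pi)$. ∎

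*Proof of Theorem 4.2.* By Hoeffding's inequality, each one-sided deviation of $\widehat{\mathbb E}\xi$ from $\mathbb E\xi$ exceeds $\beta$ with probability at most $e^{-\iota}$. Apply this to the upper deviations of all $\xi_t^{M,M^*,\ell}$ and the lower deviations of all $\xi_t^{M^*,M',\ell_t}$. These are at most $2T|\mathcal M||\mathcal L|$ events, so with probability at least $1-\delta$ none occurs.

Theorem 3.4(a) then gives $M^*\in\mathrm{conf}$. Part (b) gives $\mathcal E_t(M')\le4\beta/\kappa_t(\eta)$ for every $M'\in\mathrm{conf}$. Therefore
$$\mathcal V(\widehat\pi)\ge\min_{M'\in\mathrm{conf}}\mathcal V^{M'}(\pi)-\frac1{2N}\ge\mathcal V(\pi)-4\beta\Lambda\sum_t(T-t+1)\frac{C_t^\pi}{\kappa_t(\eta)}-\frac1{2N}.$$
Here $4\beta\Lambda=8\sqrt2\,\Lambda^3\sqrt{\iota/N}$. Since $C_t^\pi\ge1\ge\kappa_t(\eta)$ and $\iota\ge\log2$, replacing $8\sqrt2$ by $12$ absorbs the last term. ∎

*Proof of Corollary 4.3.* Put $\eta=\kappa_0/2$. Partition $[0,1]^d$ into $\lceil(2L/\eta)^{1/\alpha}\rceil^d$ equal cubes. On each cube, each log ratio varies by at most $\eta/2$. It is therefore within $\eta$ of an integer multiple of $\eta$ lying in $[-L-\eta/2,L+\eta/2]$.

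Let $\mathcal L$ consist of the exponentials of all functions taking one such value for each cube, $u$ and $a$. Its size satisfies the stated bound. For some $\ell_t\in\mathcal L$, we have $\pi^b_t(a\mid z,u)=\pi_t^b(a\mid z,u_0)\,\ell_t\,e^{f}$ with $|f|\le\eta$. Since $|e^f/\cosh\eta-1|\le\tanh\eta\le\eta$, Assumption 3.2 holds. Lemma A.1(a) gives the bound on the margin. ∎

## D. Proof of Theorem 4.5

**Part (a).** The ratio in (7) is jointly continuous on positive matrices and the unit sphere, so $\sigma$ is continuous at $P$. For small $\varepsilon$, all admissible kernels thus have entries at least some $p_0>0$, and have $\sigma\ge\sigma_0$ for some $\sigma_0>\eta$. By Lemma A.1, $\kappa_1(\eta)=1-\eta$ and $\kappa_2(\eta)\ge mp_0(\sigma_0-\eta)$.

Condition (3) does not by itself provide coverage at step two. As throughout the paper, learning is required only for covered optimal policies. Accordingly, the supremum defining $\mathfrak R_N$, here and in Proposition 4.6, is restricted to instances with an optimal policy $\pi^*$ satisfying
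$$C_2^{\pi^*}\le\bar C,\tag{11}$$
where $\bar C$ is any fixed constant with $\bar C\ge4/\big((1-\eta)\min_{x,u}P_{xu}\big)$. The instances of part (b) will satisfy (11) for every policy. Also $C_1^{\pi^*}\le1/m$. Theorem 4.2 with $\mathcal L=\{1\}$ and $\delta=1/N$ now gives the claim.

**Part (b).** We proceed in five steps.

*Step 1: a tilt that destroys the rank.* Let $g$ attain the minimum in (7). Since $Pg\ne0$, we may change the sign of $g$ and choose $x^*$ with $(Pg)_{x^*}>0$. Define
$$\tau_{xu}=\frac12\Big(1-\frac{(Pg)_x}{(P|g|)_x}\operatorname{sgn}g_u\Big),\qquad Q_{xu}=P_{xu}\tau_{xu}.$$
Then $Qg=0$. Because $\sigma(P)<\eta$, all entries of $\tau$ lie in the open interval $I_\eta=(\frac{1-\eta}2,\frac{1+\eta}2)$.

Let $\lambda=(1-nm)I+m\mathbf 1\mathbf 1^\top$, a symmetric stochastic $n\times n$ matrix. Fix $m\in(0,1/n)$ so small that $\varpi=\lambda^{-1}\tau$ also has all its entries in $I_\eta$.

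*Step 2: two environments.* Let $D$ be a $k\times k$ diagonal matrix with distinct entries in $(0,1)$. Let $E=\frac12I+\frac1{2k}\mathbf 1\mathbf 1^\top$. Its inverse $2I-\frac1k\mathbf 1\mathbf 1^\top$ has absolute row sums at most $3$.

The eigenvalues of $D$ are simple. For small $s>0$, there are therefore a real matrix $B$ and a real diagonal matrix $D'$ with
$$D+s\,g\mathbf 1^\top=BD'B^{-1},$$
where $B\to I$ and $D'\to D$ as $s\to0$. Replacing $B$ by $B\operatorname{diag}(B^{-1}\mathbf 1)$ preserves these properties and ensures $B\mathbf 1=\mathbf 1$. Set
$$P'=PB,\quad E'=B^{-1}E,\quad Q'=QB,\quad\tau'_{xu}=Q'_{xu}/P'_{xu},\quad\varpi'=\lambda^{-1}\tau'.$$
The rows of $P'$ and $E'$ sum to one, and every primed matrix tends to its unprimed version. Fix $s$ so small that:

- $P'\ge P/2$, and $P'$ is entrywise within $\varepsilon$ of $P$;
- $E'$ is positive, and its inverse has absolute row sums at most $4$;
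- $D'$ has its diagonal in $(0,1)$, and $\varpi'$ has its entries in $I_\eta$;
- $\Delta:=s(Pg)_{x^*}/2\le1$.

Using $Qg=0$ and $\mathbf 1^\top E=\mathbf 1^\top$, we find
$$P'E'=PE,\qquad Q'E'=QE,\qquad Q'D'E'=QDE,\tag{12}$$
$$P'D'E'=PDE+s(Pg)\mathbf 1^\top.\tag{13}$$

In the environment $M$, the first reward is $1$ if $A_1=x^*$ and $-1$ otherwise. The state $U_2$ is drawn from row $A_1$ of $P$, and $W_2$ from row $U_2$ of $E$. At step two, action $1$ pays a Bernoulli reward with mean $D_{U_2U_2}$. Action $0$ pays the constant
$$r_0=\big((PDE)_{x^*1}+\Delta\big)\big/(PE)_{x^*1}.$$
The environment $M'$ uses $(P',E',D')$ and the same $r_0$. By (12) and (13), $r_0$ is the average over the two environments of the mean reward of action $1$ given $A_1=x^*$ and $W_2=1$. Thus $r_0\in(0,1)$. The inverse emission matrices give Assumption 3.1 with $\Lambda=4$.

*Step 3: no policy suits both.* Fix the covariate. Choosing $A_1\ne x^*$ loses at least $1$ in each environment. After $A_1=x^*$, responding to $W_2=1$ with action $1$ loses $\Delta$ in $M$. By (13), responding with action $0$ loses $\Delta$ in $M'$. Averaging over the covariate and any randomization shows that the two suboptimalities of every policy sum to at least $\Delta$.

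*Step 4: the behavior policies.* The $i$th behavior policy in $M$ is
$$\pi_1^b(x\mid z)=\lambda_{J_i(z),x},\qquad\pi_2^b(1\mid z,u)=\varpi_{J_i(z),u}.$$
In $M'$, use $\varpi'$ instead. We have $\pi_1^b\ge m$, and both second-step probabilities lie in $I_\eta$, so (3) holds.

Put $p_0=\frac12\min_{x,u}P_{xu}$. Every policy has $C_1^\pi\le1/m$ and $C_2^\pi\le2/((1-\eta)p_0)$, which gives (11). Lemma A.1 gives $\kappa_1(0)=1$ and $\kappa_2(0)\ge mp_0\min\{\sigma(P),\sigma(P')\}>0$.

*Step 5: the data are nearly the same.* Let $p_j$ be the law of $(A_1,R_1,W_2,A_2,R_2)$ in $M$ when $J_i(z)=j$, and let $\bar p$ be its average over $j$. Since $\lambda$ is symmetric and $\lambda\varpi=\tau$, averaging over $j$ gives
$$\Pr(A_1=x,U_2=u)=P_{xu}/n,\qquad\Pr(A_1=x,U_2=u,A_2=1)=Q_{xu}/n.$$
Under $\bar p$, the event $\{A_1=x,W_2=w\}$ therefore has probability $(PE)_{xw}/n$. Its intersection with $\{A_2=1\}$ has probability $(QE)_{xw}/n$. Its intersection with $\{A_2=1,R_2=1\}$ has probability $(QDE)_{xw}/n$.

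These numbers determine $\bar p$. By (12), the corresponding average in $M'$ is the same law. By Lemma A.2, the two uniform mixtures over $i\le K$ are within total variation distance $\sqrt{n^N/K}\le1/2$. Lemma A.3 gives the lower bound $\Delta/4$. ∎

## E. Proofs of the Propositions

### E.1. Proof of Proposition 4.6

Write $\eta_1=1-2m$. In Appendix D, take $g_u=u$. Then $\tau_{xu}=\frac12(1-\theta xu)$ and $\varpi_{ju}=\frac12(1-\theta ju/\eta_1)$. The latter lies in $I_\eta$ exactly when $\eta_1\eta>\theta$. This was the only requirement on $m$, so the lower bound follows.

Suppose now that $\eta_1\eta<\theta$. For fixed $z$ and $a$, we can write $\pi_1^b(x\mid z)=(1+\alpha x)/2$ and $\pi_2^b(a\mid z,u)=\bar c\,(1+\gamma u)$, with $|\alpha|\le\eta_1$ and $|\gamma|\le\eta$. We claim that for every $g\ne0$ there is $\psi\in[-1,1]^2$ such that, for all these $\alpha$ and $\gamma$,
$$\Psi:=\sum_{x,u}\frac{1+\alpha x}{2}\,\psi(x)\,P_{xu}\,(1+\gamma u)\,g(u)>0.$$

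If $g$ does not change sign, a constant $\psi$ works. Otherwise, up to a nonzero multiple, $g(u)=u+c$ with $|c|<1$. For $\psi(x)=(x+e)/2$, direct expansion gives
$$2\Psi=(1+c\gamma)(1+e\alpha)\Big[\theta+\frac{c+\gamma}{1+c\gamma}\cdot\frac{e+\alpha}{1+e\alpha}\Big].$$
If $|c|\ge\eta$, choose $e=\eta_1\operatorname{sgn}c$, which makes the product of fractions nonnegative.

If $|c|<\eta$ and $|e|\le\eta_1$, the two fractions range over $[-b_-,b_+]$ and $[-a_-,a_+]$, where
$$b_\pm=\frac{\eta\pm c}{1\pm c\eta},\qquad a_\pm=\frac{\eta_1\pm e}{1\pm e\eta_1}.$$
These satisfy $b_+b_-\le\eta^2$ and $a_+a_-\le\eta_1^2$. By the intermediate value theorem, choose $e$ so that $b_-a_+=b_+a_-$. The common value is $\sqrt{a_+a_-b_+b_-}\le\eta_1\eta<\theta$, which proves the claim.

The set of pairs $(\alpha,\gamma)$ is compact, so each such $\psi$ works on a neighborhood of $(g,P)$ with a positive lower bound. Cover the sphere $\|g\|_\infty=1$ by finitely many of these neighborhoods. This gives $\varepsilon,\kappa>0$ and a measurable choice $g\mapsto\psi_g$ such that $\Psi\ge\kappa\|g\|_\infty$ for every kernel within $\varepsilon$ of $P$.

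Use $\psi_g$ in place of (4) at $t=2$. The conditional expectation of the integrand of (9) is then $\bar c\,\Psi\ge\kappa\bar c\,\|g\|_\infty$. This is at least the right side of (10) with $\kappa$ in place of $\kappa_2(\eta)$. The rest of the proofs of Theorems 4.2 and 4.5(a) is unchanged. ∎

### E.2. Proof of Proposition 4.7

Let $Z$ be uniform on $[0,1]$, and code its binary digits as $J_i(Z)\in\{\pm1\}$.

*The environment $M$.* The state is $(Z,U)$, where $U$ is independent of $Z$ and equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The observation $O_1=W\in\{0,1\}$ equals $|U|$ with probability $3/4$. The baseline is $O_0=(Z,X,\widetilde U)$. Here $X\in\{\pm1\}$ has conditional mean $U/2$, while $\widetilde U$ equals $U$ with probability $1/(8N)$ and is otherwise blank. These noises are independent.

Actions $0,1,2$ pay $9/25$, $(1-|U|)/2$ and $0$. For $i\le K=2^{N+4}$, the $i$th behavior policy is
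$$\pi^b(0\mid z,u)=\frac14,\qquad\pi^b(1\mid z,u)=\frac1{4+2J_i(z)u},$$
with the remaining probability on action $2$.

Averaged over $J_i=\pm1$, action $1$ has probability $1/4$ when $U=0$ and $1/3$ when $|U|=1$. Let $\bar p$ be the resulting law of $(X,W,A_1,R_1)$. Under it, $(W,A_1,R_1)$ depends on $U$ only through $|U|$, and $X$ is uniform given $|U|$. Hence $X$ is independent of $(W,A_1,R_1)$.

*The environment $M'$.* The state is $(Z,W)$ with $W$ an independent fair bit, and $O_1=W$. The baseline is $(Z,X,\widetilde W)$, where $X$ is an independent fair sign and $\widetilde W$ reveals $W$ with probability $1/(8N)$. The single behavior policy is $\bar p(a\mid w)$, and the reward law is $\bar p(r\mid w,a)$.

*The gap.* Given $W=0$ and $W=1$, action $1$ has mean rewards $3/8$ and $1/8$ in $M$. In $M'$ they are $9/26$ and $1/10$. The optimal policy in $M$ therefore plays $1$ when $W=0$ and $0$ otherwise. The optimal policy in $M'$ always plays $0$. The two suboptimalities of any policy sum to at least
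$$\tfrac12\min\Big\{\tfrac38-\tfrac9{25},\ \tfrac9{25}-\tfrac9{26}\Big\}=\tfrac9{1300}.$$

*The assumptions.* Conditional independence holds by construction. Completeness holds because $O_0$ reveals the state with positive probability. With respect to counting measure, reward-emission bridges in $M$ and $M'$ are
$$\sum_{v\in\{0,1\}}\Big(2\cdot\mathbf 1\{v=\tilde w\}-\tfrac12\Big)\,p\big(r,w\mid |U|=v,a\big)\qquad\text{and}\qquad\bar p(r\mid\tilde w,a)\,\mathbf 1\{w=\tilde w\}.$$
Both are bounded by $2$. Weight bridges in $M$ and $M'$ are
$$4\pi^*(a\mid o)\big(1+J_i(Z)X\,\mathbf 1\{a=1\}\big)\qquad\text{and}\qquad4\pi^*(a\mid o),$$
and both are bounded by $8$.

*Indistinguishability.* In both environments, the event that some episode reveals its state has the same probability, which is at most $1/8$. It is independent of the remaining data. By Lemma A.2, the remaining data under the uniform mixture in $M$ are within total variation distance $\frac12\sqrt{2^N/K}=1/8$ of those in $M'$. The full data laws are thus within distance $1/4$. Lemma A.3 gives expected suboptimality at least $\frac12\cdot\frac9{1300}\cdot\frac34>\frac1{400}$. ∎
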